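\documentclass[preprint]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\law}{\xrightarrow{\mathcal{L}}}

\begin{document}

\begin{frontmatter}

\title{A coupling proof of asymptotic normality for the active learning of seismic fragility curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Seismic fragility curves give the failure probability of a structure as a function of the intensity of the ground motion, and they must often be fitted to a few costly simulations. Gauchy, Feau and Garnier select these simulations by adaptive importance sampling and show that the resulting estimator is consistent and asymptotically normal. Because the data are dependent, their proof goes through a uniform law of large numbers and a central limit theorem for martingales. We give a short proof that needs neither. The adaptive sample is generated together with a sample of independent points from the limiting density, and the parallelogram law shows that the two weighted scores differ by a negligible amount. The classical central limit theorem then suffices. The proof allows general losses and unbounded weights, and it also yields the confidence ellipsoids and the convergence criterion of these authors.
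\end{abstract}

\end{frontmatter}

\section{Introduction}

Fragility curves have been used in the seismic safety analysis of nuclear plants for more than forty years (see e.g.\ \cite{Kennedy}). They are commonly taken in a parametric family, such as the lognormal one, and fitted to the outcomes of mechanical simulations. To save simulations, Gauchy, Feau and Garnier \cite{GFG} introduced Importance Sampling based Active Learning (IS-AL). Each new intensity is drawn from a density that depends on the current estimate, and importance weights remove the resulting bias. Their main theorem states that the IS-AL estimator is consistent and asymptotically normal, with a covariance matrix that can be estimated from the same data.

The difficulty is that the data are not independent and identically distributed (i.i.d.). The proof in \cite{GFG} relies on results of Delyon and Portier \cite{DP}, which rest in turn on a uniform law of large numbers for martingales and on the martingale Central Limit Theorem (CLT) \cite{HH}. Martingale limit theory is also the usual tool for related estimators, in Monte Carlo maximum likelihood \cite{MNPR}, in bandit experiments \cite{ZJM} and in sequential active inference \cite{ZC}.

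Another approach is available when the design changes only a fixed number of times. Li and Owen \cite{LO} compare a batch adaptive experiment with its non-adaptive limit. Kluger and Bates \cite{KB} replace the dependent weights of a multiwave design by independent ones and then apply the classical CLT. Their work is the closest to the present one in strategy. It assumes a fixed number of waves, bounded weights and a convex loss, so it does not apply to IS-AL, where the density changes after every observation and the loss is not convex.

The purpose of this work is to show that a comparison with independent data can be made in the fully sequential case, and that it takes only a few lines. At each step we use the maximal coupling \cite{Lindvall} of the current density with the limiting one. The key point is inequality \eqref{eq:key}, which bounds the mean squared distance between the two weighted observations. It requires no bound on the weights and no Lindeberg or Lyapunov condition. All the other probability estimates are instances of Markov's and Chebyshev's inequalities.

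Section~\ref{sec:frame} fixes the notation and Section~\ref{sec:coupling} constructs the coupling. The results are stated in Section~\ref{sec:results} and proved in the appendices. Section~\ref{sec:compare} compares the argument with the earlier ones.

\section{Statistical framework for parametric fragility curves}
\label{sec:frame}

\subsection{General setting}

An observation is a pair $Z=(X,S)$. Under the reference law $P$, the log-intensity $X$ has density $p$ on $\mathcal X\subset\mathbb R$, and the failure indicator $S$ is, given $X$, a Bernoulli variable with parameter $\mu(X)$. We write $Ph=\int h\,dP$. Given a loss $\ell_\theta(z)\ge0$ indexed by a compact set $\Theta\subset\mathbb R^m$, the target $\theta_*$ is the minimizer of the risk $r(\theta)=P\ell_\theta$. Dots denote derivatives in $\theta$, a subscript $*$ denotes evaluation at $\theta_*$, and $|\cdot|$ is the Euclidean norm of a vector or of the entries of a matrix.

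Let $(q_\theta)_{\theta\in\Theta}$ be sampling densities that are positive wherever $p$ is. Let $Q_\theta$ be the law of $Z$ when $p$ is replaced by $q_\theta$, and put
\[
w_\theta=\frac{p}{q_\theta}\quad(w_\theta=0\text{ where }p=0),
\qquad
\sigma(h)^2=\sup_{\theta\in\Theta}P(w_\theta|h|^2).
\]
Minimizers and suprema over $\theta$ are taken to be measurable throughout.

\subsection{The IS-AL estimator}

A run of length $n$ starts from some $\hth_0\in\Theta$. Let $\F_i$ be generated by everything drawn up to step $i$, initialization included. Given $\F_{i-1}$, the observation $Z_i=(X_i,S_i)$ has law $Q_{\hth_{i-1}}$. Define the weighted averages
\[
P_ih=\frac1i\sum_{j=1}^i w_{\hth_{j-1}}(X_j)\,h(Z_j).
\]
The estimate $\hth_i\in\Theta$ is computed from the initialization and $Z_1,\dots,Z_i$. It is arbitrary before a fixed step $n_0$, and for $i\ge n_0$,
\begin{equation}\label{eq:est}
\hth_i\in\argmin_{\theta\in\Theta}R_i(\theta),
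\qquad
R_i(\theta)=P_i\ell_\theta+\frac{c_i}{i}\,\Omega(\theta).
\end{equation}
Here $\Omega$ is a continuous penalty. The coefficients $c_i$ lie in a fixed interval $[0,c]$ and may depend on $n$ and on the data collected so far.

\subsection{The lognormal model}
\label{sec:lognormal}

In the application of \cite{GFG}, the set $\mathcal X$ is compact, $\theta=(\alpha,\beta)\in\Theta\subset(0,\infty)^2$, and
\[
f_\theta(x)=\Phi\Big(\frac{x-\log\alpha}{\beta}\Big),\qquad
\ell_\theta(x,s)=(s-f_\theta(x))^2,\qquad \Omega(\theta)=\frac1\beta,
\]
where $\Phi$ is the standard normal distribution function. The sampling density, denoted there by $q_{\theta,\varepsilon}$, is the mixture
\[
q_\theta=\Big(\varepsilon+(1-\varepsilon)\frac{a_\theta}{Pa_\theta}\Big)p,
\qquad
a_\theta=\sqrt{f_\theta(1-f_\theta)^4+(1-f_\theta)f_\theta^4},
\]
with $\varepsilon\in[0,1]$. Algorithm~1 of \cite{GFG} corresponds to $c_i=\beta_{\rm reg}\,i/n$, where $\beta_{\rm reg}$ is selected in a bounded range from the first observations. The choice $c_i=\beta_{\rm reg}$ is covered as well.

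\section{Principles of the coupling strategy}
\label{sec:coupling}

\subsection{Two moments of the weighted averages}

Let $h$ be $P$-integrable and let $Z\sim Q_\theta$. Since $w_\theta q_\theta=p$,
\begin{equation}\label{eq:is}
\E[w_\theta(X)h(Z)]=Ph,\qquad \E|w_\theta(X)h(Z)|^2=P(w_\theta|h|^2).
\end{equation}
These identities also hold for any $h\ge0$, so $(P|h|)^2\le P(w_\theta|h|^2)$ for every $h$. By \eqref{eq:is}, each term $w_{\hth_{j-1}}(X_j)h(Z_j)-Ph$ has mean zero given $\F_{j-1}$. These terms are therefore orthogonal when $\sigma(h)<\infty$, and
\begin{equation}\label{eq:moments}
\E[P_ih]=Ph,\qquad \E|P_ih-Ph|^2\le\frac{\sigma(h)^2}{i}.
\end{equation}

\subsection{Description of the coupling}

Algorithm~\ref{alg:coupling} generates the run together with an i.i.d.\ sample $(Z_i^*)$ of law $Q_*$. It involves the unknown $\theta_*$ and is only a device for the proof.

\begin{algorithm}[!ht]
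\caption{IS-AL coupled with an i.i.d.\ sample}\label{alg:coupling}
For $i=1,\dots,n$, with $q=q_{\hth_{i-1}}$:
\begin{enumerate}
\item Draw $Z_i^*=(X_i^*,S_i^*)$ from $Q_*$, independently of the past.
\item With probability $\min\{1,q(X_i^*)/q_*(X_i^*)\}$, keep it: set $Z_i=Z_i^*$.
\item Otherwise draw $X_i$ from the density proportional to $(q-q_*)_+$, and $S_i$ from the Bernoulli law with parameter $\mu(X_i)$.
\item Compute $\hth_i$ as in Section~\ref{sec:frame}.
\end{enumerate}
\end{algorithm}

Given the past, step 3 occurs with probability $\int(q_*-q)_+=\int(q-q_*)_+$. Hence $X_i$ has density $\min(q,q_*)+(q-q_*)_+=q$. Step 2 does not look at the label, so $S_i$ has the required conditional law. The run therefore has the same law as before, and we may assume that it is generated in this way.

\subsection{Distance between the two weighted observations}

Suppose that $P(w_*|h|^2)<\infty$. Fix $i$ and write
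\[
w=w_{\hth_{i-1}},\qquad Y=w(X_i)h(Z_i),\qquad Y^*=w_*(X_i^*)h(Z_i^*).
\]
We claim that
\begin{equation}\label{eq:key}
\E\big[\,|Y-Y^*|^2\bigm|\F_{i-1}\big]\le 2P\big(|w-w_*|\,|h|^2\big).
\end{equation}

\begin{proof}
All expectations are conditional on $\F_{i-1}$. We may assume that the right-hand side is finite, so that $P(w|h|^2)<\infty$. When $Z_i^*$ is kept, $|Y+Y^*|^2$ is the value at $Z_i^*$ of $(w+w_*)^2|h|^2\ge4ww_*|h|^2$. The kept intensities have sub-probability density $\min(q,q_*)$, and $\min(q,q_*)\,ww_*=p\min(w,w_*)$. Thus
\[
\E|Y+Y^*|^2\ge4P\big(\min(w,w_*)|h|^2\big).
\]
The parallelogram law and \eqref{eq:is} now give
\begin{align*}
\E|Y-Y^*|^2&=2\E|Y|^2+2\E|Y^*|^2-\E|Y+Y^*|^2\\
&\le2P\big((w+w_*-2\min(w,w_*))|h|^2\big)=2P\big(|w-w_*|\,|h|^2\big).\qedhere
\end{align*}
\end{proof}

\section{Theoretical results}
\label{sec:results}

Let $B$ be a closed ball of positive radius centered at $\theta_*$. Call a family $(h_\theta)_{\theta\in B}$ \emph{regular} if $h_\theta\to h_*$ pointwise as $\theta\to\theta_*$, $P\sup_{\theta\in B}|h_\theta|<\infty$, and $\sigma(h_*)<\infty$. We use the following assumptions, which Section~\ref{sec:discussion} compares with those of \cite{GFG}.

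\begin{itemize}
\item[(A1)] The loss is continuous in $\theta$, $\sigma(\ell_\theta)<\infty$ for each $\theta\in\Theta$, and $\theta_*$ is the only minimizer of $r$.
\item[(A2)] $B\subset\Theta$. On $B$, the penalty is $C^1$ and the loss is $C^2$ in $\theta$. The family $(\ddot\ell_\theta)$ is regular and $H=P\ddot\ell_*$ is nonsingular.
\item[(A3)] $P(w_*|\dot\ell_*|^2)<\infty$, and $d(\theta)=P(|w_\theta-w_*|\,|\dot\ell_*|^2)\to0$ as $\theta\to\theta_*$.
\item[(A4)] The family $v_\theta=w_\theta\dot\ell_\theta\dot\ell_\theta^T$ is regular and $Pv_*$ is nonsingular.
\end{itemize}

Under (A1)--(A3), $\dot\ell_*$ is integrable, so $\dot\ell_\theta$ and $\ddot\ell_\theta$ are dominated on $B$ by an integrable function. Differentiation under the integral sign gives $P\dot\ell_*=\dot r(\theta_*)=0$ and $H=\ddot r(\theta_*)$.

\subsection{Consistency and asymptotic normality}

Under (A1), for every $\delta>0$ there is a constant $C_\delta$, independent of $n$, such that
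\begin{equation}\label{eq:cons}
\PP\big(|\hth_i-\theta_*|\ge\delta\big)\le\frac{C_\delta}{i},\qquad 1\le i\le n.
\end{equation}
In particular, $\hth_n\to\theta_*$ in probability. This is shown in \ref{app:cons}.

Under (A1)--(A3), we show in \ref{app:normal} that
\begin{equation}\label{eq:clt}
\sqrt n(\hth_n-\theta_*)\law\mathcal N(0,G),
\qquad G=H^{-1}VH^{-1},\qquad V=P\big(w_*\dot\ell_*\dot\ell_*^T\big).
\end{equation}
For the quadratic loss, $V=4P(w_*\ell_*\dot f_*\dot f_*^T)$. The factor $4$ is missing from the formula for $V$ displayed in \cite[Section~4.1]{GFG}, but the estimator of $V$ used there includes it.

In our notation, the plug-in estimators of \cite{GFG} are
\[
\widehat H_n=P_n\ddot\ell_{\hth_n},\qquad
\widehat V_n=P_nv_{\hth_n},\qquad
\widehat G_n=\widehat H_n^{-1}\widehat V_n\widehat H_n^{-1}.
\]
Under (A1)--(A4), \ref{app:plug} gives
\begin{equation}\label{eq:plug}
\widehat G_n^{-1}\to G^{-1}\ \text{in probability},
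\qquad
n(\hth_n-\theta_*)^T\widehat G_n^{-1}(\hth_n-\theta_*)\law\chi^2(m).
\end{equation}

\subsection{Convergence criterion based on two runs}

Take two independent runs of length $n$, distinguished by a second subscript. Under (A1)--(A3), \ref{app:crit} gives
\begin{equation}\label{eq:crit}
\Delta_n=\sqrt n\big(\dot R_{n,1}(\hth_{n,2})-\dot R_{n,2}(\hth_{n,1})\big)\law\mathcal N(0,8V).
\end{equation}
The test statistic of \cite{GFG} is $\widehat W_n=\frac18\Delta_n^T\widehat V_{n,12}^{-1}\Delta_n$, where $\widehat V_{n,12}=\frac12(\widehat V_{n,1}+\widehat V_{n,2})$. If (A4) also holds, then $\widehat V_{n,12}\to V$ in probability by \ref{app:plug}, and so $\widehat W_n\law\chi^2(m)$.

\subsection{Confidence ellipsoid}

Let $\kappa_{1-\xi}$ be the quantile of order $1-\xi$ of $\chi^2(m)$. By \eqref{eq:plug}, the set
\[
\big\{\theta:\ n(\theta-\hth_n)^T\widehat G_n^{-1}(\theta-\hth_n)<\kappa_{1-\xi}\big\}
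\]
contains $\theta_*$ with probability tending to $1-\xi$. (This limit is misprinted as $\xi$ in \cite[Section~4.3]{GFG}.)

\subsection{Discussion about the assumptions}
\label{sec:discussion}

\paragraph{The lognormal model}
In Section~\ref{sec:lognormal}, $a_\theta(x)$ is positive and continuous on the compact set $\Theta\times\mathcal X$. Hence $w_\theta$, like $\ell_\theta$, $\dot\ell_\theta$ and $\ddot\ell_\theta$, is uniformly bounded and continuous in $\theta$. All the integrability conditions hold, and (A3) follows by dominated convergence. What remains is that $\theta_*$ is unique and interior, that $H$ is nonsingular and, for (A4), that $V$ is nonsingular.

\paragraph{Two implicit hypotheses}
The appendices of \cite{GFG} treat general losses and densities. Their proof of normality uses two hypotheses that are not listed, and the conclusion can fail without either of them.

The first is that $\theta_*$ is interior to $\Theta$. Indeed, if $\Theta=[\theta_*,\theta_*+1]$, then $\sqrt n(\hth_n-\theta_*)\ge0$ has no nondegenerate Gaussian limit.

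The second is that the design is continuous at $\theta_*$. For example, take $p$ uniform on $[-1,1]=\Theta$, $\ell_\theta=(x-\theta)^2$, no penalty, $\hth_0\ne0$, and $q_\theta=p$ for all $\theta\ne0=\theta_*$. Almost surely $q_0$ is never used, although the formula for $G$ depends on it. We take continuity to mean that, as $\theta\to\theta_*$,
\begin{equation}\label{eq:design}
q_\theta\to q_*\ \text{pointwise},\qquad
P(w_\theta|\dot\ell_*|^2)\to P(w_*|\dot\ell_*|^2)<\infty.
\end{equation}
Convergence of the variances is a hypothesis of \cite[Theorem~1]{DP}, on which \cite{GFG} relies. By Scheff\'e's lemma, \eqref{eq:design} implies (A3).

The second limit in \eqref{eq:design} also follows from the first under the Lyapunov bound $\sup_\theta Q_\theta|w_\theta\dot\ell_*|^{2+\eta}<\infty$ of \cite{DP}. Indeed, for every event $E$ and every $K>0$,
\[
P(w_\theta|\dot\ell_*|^2\mathbf 1_E)\le K\,P(|\dot\ell_*|\mathbf 1_E)+K^{-\eta}\,Q_\theta|w_\theta\dot\ell_*|^{2+\eta},
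\]
so the functions $w_\theta|\dot\ell_*|^2$ are uniformly integrable. Condition~2 of \cite[Appendix~B]{GFG} plays the role of this bound, but is printed with $P$ in place of $Q_\theta$. In that form it gives uniform integrability by the Cauchy--Schwarz inequality when $P|\dot\ell_*|^2<\infty$.

\paragraph{The listed hypotheses}
With these two hypotheses made explicit, our other assumptions follow from those of \cite{GFG}.
\begin{itemize}
\item Their Appendix~A assumes continuity, uniqueness of $\theta_*$ and $\sigma(\sup_\theta\ell_\theta)<\infty$. This gives (A1).
\item Their Appendix~B assumes that $\ddot r(\theta_*)$ is nonsingular, that $\sigma(\ddot\ell_*)<\infty$ (condition~3), and that the third derivatives are dominated near $\theta_*$ by an integrable function $M$. Their penalty is smooth. Since $|\ddot\ell_\theta-\ddot\ell_*|\le CM|\theta-\theta_*|$ near $\theta_*$, this gives (A2).
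\item Their Appendix~C (conditions~3 and~4) bounds $|v_\theta|=\operatorname{tr}v_\theta$ by a single function $L$ with $\sigma(L)<\infty$. Together with their assumption that $G$ is nonsingular, this gives (A4).
\end{itemize}

\section{The coupling proof compared to the earlier proofs}
\label{sec:compare}

Table~\ref{tab:compare} lists what each step requires. The only limit theorem that we quote is the classical CLT: if $Y_1^*,Y_2^*,\dots$ are i.i.d.\ centered vectors with finite covariance matrix $V$, then $n^{-1/2}\sum_{i\le n}Y_i^*\law\mathcal N(0,V)$. Slutsky's lemma and the continuous mapping theorem are used freely (see \cite[Chapter~2]{vdV}).

\begin{table}[!ht]
\caption{Tools used in the two proofs.}\label{tab:compare}
\centering\small
\begin{tabular}{p{2.1cm}|p{4.9cm}|p{3.7cm}}
Step & Proof of \cite{GFG}, through \cite{DP} & Present proof\\ \hline
Consistency & Uniform law of large numbers for martingales \cite[Theorems~2, 4]{DP} & Chebyshev's inequality for finitely many functions\\ \hline
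Score & Martingale CLT \cite[Corollary~3.1]{HH} and its Lindeberg condition & Inequality \eqref{eq:key} and the classical CLT\\ \hline
Linearization & Martingale strong law \cite[Theorem~2.18]{HH}, three derivatives & Markov's inequality, two derivatives\\ \hline
Covariance & Two further uniform laws & No further estimate
\end{tabular}
\end{table}

Several ingredients are borrowed. The covering argument in \ref{app:cons} is Wald's \cite{Wald}. It was used for adaptive importance sampling, together with the martingale strong law, in \cite{MNPR}. Step~2 of \ref{app:normal} is the weighted form of a standard argument \cite[Lemma~4.3]{NM}, and Step~3 is the usual expansion of an estimating equation. The maximal coupling is classical, and it has been applied to sequential Monte Carlo in \cite{MMS}. The idea of comparing with independent weights appears in \cite{LO,KB}. Our contribution is inequality \eqref{eq:key}, which we have not seen elsewhere, and its use for a design that is updated at every step.

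The coupling exploits the fact that the sampling densities themselves converge. It is not a substitute for the martingale CLT in problems where only the conditional variances do.

\section{Conclusion}

The asymptotic theory of IS-AL follows from the moment formulas \eqref{eq:moments}, the coupling inequality \eqref{eq:key} and the CLT for independent variables. The proof also explains why adaptation has no first-order cost. By \eqref{eq:score} and \eqref{eq:linear} below, the estimation error agrees, up to $o_P(n^{-1/2})$, with an average over an i.i.d.\ sample drawn from the limiting density $q_*$.

\appendix

\section{Proof of Equation \eqref{eq:cons}}
\label{app:cons}

Let $t$ belong to the compact set $K=\{\theta\in\Theta:|\theta-\theta_*|\ge\delta\}$. For an open ball $U$ centered at $t$, put
\[
h_U=\inf_{\theta\in U\cap\Theta}\ell_\theta-\ell_*.
\]
Then $|h_U|\le\ell_t+\ell_*$, so $\sigma(h_U)<\infty$. As $U$ shrinks to $t$, monotone convergence gives $Ph_U\uparrow r(t)-r(\theta_*)>0$. Hence $K$ is covered by finitely many balls $U$ with $Ph_U>0$.

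Fix one of them. If $i\ge n_0$ and $\hth_i\in U$, then $R_i(\hth_i)\le R_i(\theta_*)$ gives
\[
P_ih_U\le\frac{2c\max_\Theta|\Omega|}{i}.
\]
Beyond a deterministic index that does not depend on $n$, the right-hand side is at most $Ph_U/2$. Chebyshev's inequality and \eqref{eq:moments} then yield
\[
\PP(\hth_i\in U)\le\frac{4\sigma(h_U)^2}{i\,(Ph_U)^2}.
\]
Sum over the cover, and enlarge the constant to include the first indices. \qed

\section{Proof of Equation \eqref{eq:clt}}
\label{app:normal}

\paragraph{Step 1: the score}
Put
\[
Y_i^*=w_*(X_i^*)\dot\ell_*(Z_i^*),\qquad
D_i=w_{\hth_{i-1}}(X_i)\dot\ell_*(Z_i)-Y_i^*.
\]
By \eqref{eq:is} and \eqref{eq:key},
\[
\E[D_i\mid\F_{i-1}]=0,\quad
\E[\,|D_i|\mid\F_{i-1}]\le2P|\dot\ell_*|,\quad
\E[\,|D_i|^2\mid\F_{i-1}]\le2d(\hth_{i-1}).
\]
Fix $\delta>0$ so small that $d_\delta=\sup_{|\theta-\theta_*|<\delta}d(\theta)$ is finite. Let $I_i$ be the indicator of $|\hth_{i-1}-\theta_*|<\delta$. It is $\F_{i-1}$-measurable, so the vectors $I_iD_i$ are orthogonal. We bound their sum in $L^2$ and the remaining terms in $L^1$, using \eqref{eq:cons}:
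\[
\E\Big|\sum_{i=1}^nD_i\Big|
\le\sqrt{2n\,d_\delta}+2P|\dot\ell_*|\sum_{i=1}^n\PP(I_i=0)
=\sqrt{2n\,d_\delta}+O(\log n).
\]
Divide by $\sqrt n$, let $n\to\infty$, and then let $\delta\to0$, so that $d_\delta\to0$ by (A3). This shows that $n^{-1/2}\sum_{i\le n}D_i\to0$ in $L^1$. The $Y_i^*$ are i.i.d.\ with mean $P\dot\ell_*=0$ and covariance matrix $V$, so the classical CLT gives
\begin{equation}\label{eq:score}
M_n:=\sqrt n\,P_n\dot\ell_*=\frac1{\sqrt n}\sum_{i=1}^nY_i^*+o_P(1)\law\mathcal N(0,V).
\end{equation}

\paragraph{Step 2: averages near $\theta_*$}
Let $(h_\theta)$ be regular, and let $\delta_n\ge0$ be any random variables that tend to $0$ in probability. Then
\begin{equation}\label{eq:subst}
\sup_{\theta\in B,\ |\theta-\theta_*|\le\delta_n}|P_nh_\theta-Ph_*|\to0\quad\text{in probability}.
\end{equation}
Indeed, for small $\delta>0$ put $\omega_\delta=\sup_{|\theta-\theta_*|\le\delta}|h_\theta-h_*|$. When $\delta_n\le\delta$, the supremum in \eqref{eq:subst} is at most $|P_nh_*-Ph_*|+P_n\omega_\delta$. By \eqref{eq:moments}, this bound has expectation at most $\sigma(h_*)/\sqrt n+P\omega_\delta$. Dominated convergence gives $P\omega_\delta\to0$ as $\delta\to0$, and \eqref{eq:subst} follows from Markov's inequality.

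\paragraph{Step 3: linearization}
Let $T_n$ be any random points that tend to $\theta_*$ in probability. When $T_n\in B$, integrate $P_n\ddot\ell_\theta$ along the segment from $\theta_*$ to $T_n$. By \eqref{eq:subst} with $\delta_n=|T_n-\theta_*|$,
\begin{equation}\label{eq:expand}
\sqrt n\,\dot R_n(T_n)=M_n+\big(H+o_P(1)\big)\sqrt n(T_n-\theta_*)+O(n^{-1/2}),
\end{equation}
where the last term comes from the penalty. Take $T_n=\hth_n$. With probability tending to one, this minimizer is interior to $B$, so the left-hand side vanishes. Since $H$ is invertible and $M_n=O_P(1)$,
\begin{equation}\label{eq:linear}
\sqrt n(\hth_n-\theta_*)=-H^{-1}M_n+o_P(1).
\end{equation}
Together with \eqref{eq:score}, this proves \eqref{eq:clt}. \qed

\section{Proof of Equation \eqref{eq:plug}}
\label{app:plug}

Apply \eqref{eq:subst} to $(\ddot\ell_\theta)$ and to $(v_\theta)$, with $\delta_n=|\hth_n-\theta_*|$. This gives $\widehat H_n\to H$ and $\widehat V_n\to V$ in probability. Both limits are invertible, so $\widehat G_n^{-1}$ exists with probability tending to one and converges in probability to $G^{-1}$. The $\chi^2$ limit follows from \eqref{eq:clt} and Slutsky's lemma. \qed

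\section{Proof of Equation \eqref{eq:crit}}
\label{app:crit}

Apply \eqref{eq:expand} to the first run with $T_n=\hth_{n,2}$, and insert \eqref{eq:linear} for the second run:
\[
\sqrt n\,\dot R_{n,1}(\hth_{n,2})=M_{n,1}-M_{n,2}+o_P(1).
\]
Exchanging the runs and subtracting gives $\Delta_n=2(M_{n,1}-M_{n,2})+o_P(1)$. The vectors $M_{n,1}$ and $M_{n,2}$ are independent and each converges in law to $\mathcal N(0,V)$. Hence $\Delta_n\law\mathcal N(0,8V)$. \qed

\end{document}
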